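# Frame-based UCB learning can shrink the stability region of greedy scheduling in wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a greedy scheduler that learns its channels supports the same traffic as one that knows them. Stahlbuhk, Shrader and Modiano gave a frame-based learning policy with the same worst-case guarantee as offline greedy scheduling. We show that the two stability regions can nevertheless remain far apart as the frames grow. Our examples have independent Bernoulli arrivals and identical, independent ON/OFF channels. We construct a six-node primary-interference network with parallel links in which offline greedy scheduling is throughput optimal. For all sufficiently long frames, the learning policy is unstable there on a fixed open set of arrival rates with load at most $2/3+\epsilon$. For each interference degree $\chi\ge2$, a second network gives the same separation at one arrival vector with load at most $2/(\chi+1)+\epsilon$. Both loads are optimal for these networks up to $\epsilon$, since we also prove that the policy asymptotically attains the local pooling factor of every network.

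*Keywords:* Wireless networks, Greedy scheduling, Online learning, Stability

## 1. Introduction

Interference prevents nearby wireless links from transmitting together, so a scheduler must decide which links to serve in each slot. Max-weight scheduling supports every arrival vector interior to the capacity region $\Lambda$ [2], but it requires a global optimization. Greedy scheduling is easier to distribute. It is guaranteed half of $\Lambda$ under primary interference [3], and on many networks it achieves much more [4–7].

Stahlbuhk, Shrader and Modiano [1] adapted greedy scheduling to unknown channels. Their policy records the backlogs at the start of each frame and then schedules greedily by Upper Confidence Bound (UCB) weights [8]. They proved that long frames stabilize the interior of $\Lambda/2$ under primary interference, and of $\Lambda/\chi$ for interference degree $\chi$. They describe the policy as having the same stability region as the informed greedy policy, and in their simulations the two regions approach each other as the frames grow. Their theorem, however, equates only the two worst-case guarantees.

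Later work obtained larger guarantees from other schedulers, such as randomized augmentation [9] and max-weight with UCB estimates [10,11]. To our knowledge, it has remained open whether the policy of [1] recovers the actual stability region of greedy scheduling.

In this work, we show that it need not, and we determine how far the guarantee of [1] can be raised. Arrivals are independent Bernoulli processes throughout.

- On every network, the fraction of $\Lambda$ that the policy stabilizes is asymptotically at least the local pooling factor (Theorem 1).
- On a primary-interference network with parallel links, offline greedy scheduling is throughput optimal, but the policy fails for all long frames on a fixed open subset of $(2/3+\epsilon)\Lambda$ (Theorem 2).
- On simple graphs, the constant $1/2$ is tight for perfect channels and a natural tie-breaking rule. Here the unstable rates depend on the frame length (Theorem 3).
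- For general conflict graphs, the loss relative to offline greedy scheduling can approach a factor of $(\chi+1)/2$ (Theorem 4).

The negative results concern the policy of [1], not all learning policies. They use identical ON/OFF channels. The offline scheduler is then longest-queue-first, which needs no channel knowledge at all.

Section 2 gives the model, and Section 3 treats known channels. Section 4 analyzes the learning policy. Sections 5 and 6 present the examples. The longer proofs are in the appendices.

## 2. Network model and problem formulation

A network is a finite set $E$ of links with a conflict graph. An activation set contains no two conflicting links. We write $\mathcal M$ for the family of activation sets and identify sets with their indicator vectors. Under primary interference, links are edges between nodes and $\mathcal M$ consists of the matchings. The interference degree $\chi$ is the largest number of neighbors of one link that can be active together.

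Arrivals $A_t(e)$ are Bernoulli with rate $\lambda(e)$, independently across links and slots. The capacity vectors $c_t\in[0,1]^E$ are i.i.d., are independent of the arrivals, and have means $\bar c(e)>0$. The scheduler chooses $M_t\in\mathcal M$ before seeing $c_t$ or $A_t$. Queues start empty and satisfy
$$Q_{t+1}(e)=\big(Q_t(e)-c_t(e)\mathbf 1_{\{e\in M_t\}}\big)^++A_t(e).$$

The load of link $e$ is $\rho(e)=\lambda(e)/\bar c(e)$, and $\Lambda=\{\lambda:\rho\in\operatorname{conv}\mathcal M\}$. As in [1], a policy is *stable* if $Q_t(e)/t\to0$ almost surely for every $e$. It is *throughput optimal* if it is stable on the interior of $\Lambda$. Its *efficiency* is the supremum of the $\gamma$ for which it is stable on the interior of $\gamma\Lambda$.

We say that a policy *diverges* if, with positive probability, $\liminf_t Q_t(e)/t>0$ for every $e$.

### 2.1. Notation and conventions

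The channels are *ON/OFF* if all $c_t(e)$ are independent Bernoulli variables with a common mean $c\in(0,1]$. For $L\subseteq E$, let $\mathcal M_L$ be the family of activation sets that are maximal within $L$. For a vector $x\in\mathbb R^E$, write $x(L)$ for its sum over $L$ and $x_L$ for its average over $L$.

A greedy schedule is built by repeatedly adding a locally heaviest link and deleting its neighbors. We use only the following property.

**(G)** Every inactive link has an active neighbor of at least the same weight.

Unless a rule is specified, our results hold for every way of breaking ties, including randomized and history-dependent ones.

## 3. Greedy scheduling with known channel statistics

The *offline greedy scheduler* uses the weights $Q_t(e)\bar c(e)$. Its standard guarantee is the *local pooling factor* $\sigma$ of Joo, Lin and Shroff [5]. This is the largest number such that, for all nonempty $L$, all $\mu\in\operatorname{conv}\mathcal M_L$ and all $\nu\in\operatorname{conv}\mathcal M$, some $e\in L$ has $\mu(e)\ge\sigma\nu(e)$.

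Dimakis and Walrand [4] discovered that random arrivals can make greedy scheduling throughput optimal even when local pooling fails. When the maximal schedules have low rank, noise separates the longest queues and breaks up inefficient service patterns. Their example is the six-cycle, and Li, Boyaci and Xia [7] developed the idea further. We need a version that allows random service and a rank deficiency of only one.

**Lemma 1.** *Let the channels be ON/OFF. Suppose that every nonempty $L\subseteq E$ satisfies one of the following.*

*(a) Some $\alpha\in\mathbb R_+^L$ has $\alpha\cdot M=1$ for all $M\in\mathcal M_L$.*

*(b) Some nonzero $v\in\mathbb R^L$ has $v\cdot M=0$ for all $M\in\mathcal M_L$.*

*Then the offline greedy scheduler is throughput optimal.*

The proof is in Appendix A.

We also record a simple bound on $\sigma$. Under (a), $\alpha\cdot\mu=1\ge\alpha\cdot\nu$, so some $e\in L$ has $\mu(e)\ge\nu(e)$. If instead all members of $\mathcal M_L$ have between $2$ and $k$ links, then $\mu(L)\ge(2/k)\nu(L)$. Hence, if every $L$ is of one of these two kinds,
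$$\sigma\ge 2/k.\tag{1}$$

## 4. Learning greedy schedules over a frame

### 4.1. The frame-based policy

Let $\pi_n$ denote the policy of [1, Section 6] with frames of $n$ slots. Let $Q$ be the backlog at the start of a frame, and number the frame's slots $t=1,\dots,n$. Let $T_t(e)$ count the earlier activations of $e$ in this frame, and let $\hat c_t(e)$ be the mean capacity observed in them. The policy schedules greedily with the weights
$$U_t(e)=\frac{Q(e)}{\max_{e'}Q(e')}\,\hat c_t(e)+\sqrt{\frac{2\log t}{T_t(e)}}.\tag{2}$$
Untried links have infinite weight, and the ratio is zero when $Q=0$. Write $\gamma_n$ for the efficiency of $\pi_n$.

**Theorem 1.** *Fix a network, a channel distribution and $\epsilon>0$. For all sufficiently large $n$, the policy $\pi_n$ is stable at every $\lambda$ with $\rho+\epsilon\mathbf 1\in\sigma\operatorname{conv}\mathcal M$. In particular, $\liminf_n\gamma_n\ge\sigma$.*

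The proof is in Appendix B. The rest of this section develops the tools for the negative results and assumes ON/OFF channels.

### 4.2. Bundled networks

To *bundle* a network, replace each link $B$ by a set of $\omega_B^2$ mutually conflicting links that inherit its conflicts. We call this set the bundle $B$, and we call $\omega_B$ its *width*. Under primary interference, a bundle is a set of parallel links, such as separately queued channels between two nodes.

A maximal activation set within $L$ takes one link from each bundle of a maximal set among the bundles meeting $L$. Conditions (a) and (b), and the sizes used in (1), can therefore be checked before bundling. Bundling also preserves any interference degree $\chi\ge1$.

Consider a frame that starts with
$$Q(e)=V\,(1+\kappa\,y(e)),\qquad \kappa=c^{-1}\sqrt{2\log n/n},\qquad V>0.\tag{3}$$
Rescale the weights as $u_t(e)=(U_t(e)-cV/\max Q)/(c\kappa)$, and let $u_t^*(B)=\max_{e\in B}u_t(e)$. By (G), an active link attains this maximum in its bundle.

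The *share* of a set of slots is its size divided by $n$. Let $m_t(B)$ be the share of slots before $t$ in which $B$ is active. We drop the subscript for shares over the whole frame.

The next lemma rests on the fact that UCB sampling fractions become deterministic when the gaps are of order $\sqrt{\log n/n}$. For ordinary bandits, see Kalvit and Zeevi [12].

**Lemma 2.** *Fix a bundled network and $\eta>0$. Let $y$ range over a bounded set on which $|y(e)-y(e')|\le1$ within each bundle. There is $\zeta>0$ such that, with probability $1-o(1)$ uniformly as $n\to\infty$, the following hold for every bundle $B$ and every $t\ge\eta n$.*

1. $u_t^*(B)\ge y_B+\omega_B/\sqrt{\max\{m_t(B),\eta\}}-2$.
2. *If $m_t(B)\ge\eta$, then $u_t^*(B)\le y_B+\omega_B/\sqrt{m_t(B)}+2$.*
3. *If $m_t(B)\ge\eta$, and $e,e'\in B$ have $y(e)-y(e')\ge1/2$, then $T_t(e)-T_t(e')\ge\zeta n$.*

**Proof.** Apply Hoeffding's maximal inequality on dyadic ranges of $T\le n$. Except with probability $O(e^{-\sqrt{\log n}}\log n)$, every mean of a link's first $T$ observations is within $(\log n)^{1/4}/\sqrt T$ of $c$. On this event, for $t\ge n/\log n$,
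$$u_t(e)=y(e)+o(1)+(1+o(1))\sqrt{n/T_t(e)}.$$
The least sampled link of $B$ has $T_t\le nm_t(B)/\omega_B^2$, which gives part 1.

Now let $m_t(B)\ge\eta$. The most sampled link $e\in B$ has $T_t(e)\ge nm_t(B)/\omega_B^2$. Its last activation therefore came after slot $n/\log n$, and it then had the largest weight in $B$. Counts only increase, so every $e'\in B$ satisfies
$$y(e')+(1-o(1))\sqrt{n/T_t(e')}\le y(e)+\sqrt{n/T_t(e)}+o(1).$$
This shows that all counts in $B$ are of order $n$, and it gives part 2. We may now repeat the argument with any link of $B$ in place of $e$. Thus $y(e)+\sqrt{n/T_t(e)}$ is constant on $B$ up to $o(1)$, which gives part 3. □

Call a slot *regular* if every active bundle has $m_t(B)\ge\eta$. Each bundle accounts for at most $\eta n+1$ irregular slots. An active bundle $B$ *blocks* a conflicting bundle $B'$ if $u_t^*(B)\ge u_t^*(B')$. By (G), every inactive bundle is blocked.

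Our widths will be powers of a large integer $K$. We say that $B$ has *threshold* $J\in[2\eta,1]$ against $B'$ if
$$\omega_{B'}\le\omega_B/K\quad\text{and}\quad y_{B'}-y_B=\omega_B\big(J^{-1/2}+O(1/K)\big).$$

**Lemma 3.** *Let $B$ have threshold $J$ against $B'$. Let $K$ be large in terms of $\eta$ and the implied constant. On the event of Lemma 2, every regular slot satisfies*
$$B\text{ blocks }B'\ \Rightarrow\ m_t(B)\le J+\eta,\qquad B'\text{ blocks }B\ \Rightarrow\ m_t(B)\ge J-\eta.$$

**Proof.** Apply part 2 of Lemma 2 to the active bundle and part 1 to the other, and divide by $\omega_B$. The first case gives $m_t(B)^{-1/2}\ge J^{-1/2}-O(1/K)$. The second gives $\max\{m_t(B),\eta\}^{-1/2}\le J^{-1/2}+O(1/(K\sqrt\eta))$. □

The exploration bonus thus imposes an order on each frame: a wide bundle has priority until it reaches its threshold. We will choose the widths so that this order produces small maximal schedules.

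### 4.3. A condition for divergence

Let $V(\cdot)$ be a linear functional with $V(\mathbf 1)=1$. When $V(Q)>0$, define $y$ by (3) with $V=V(Q)$, so that $V(y)=0$. Consider a nonempty bounded polytope
$$P=\{y:V(y)=0,\ \phi_i(y)<h_i\text{ for all }i\}.$$
By subtracting multiples of $V$, we take the linear functionals $\phi_i$ to satisfy $\phi_i(\mathbf 1)=0$.

Let $\mu(e)$ be the expected share of link $e$ in the coming frame, given the past. Call $D=\rho-\mu$ the *deficit*.

**Lemma 4.** *Suppose that every link has a neighbor and that $0<\lambda(e)<1$ for all $e$. Suppose there is $\delta>0$ such that, for all large $n$ and all frames starting with $y\in P$, we have $V(D)\ge\delta$, and each face of $P$ is of one of two kinds:*

- *inward: $\phi_i(D)\le-\delta$ whenever $\phi_i(y)\ge h_i-\delta$;*
- *neutral: $h_i>0$ and $\phi_i(D)=0$ throughout.*

*Then $\pi_n$ diverges for all large $n$.*

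**Proof.** Fix a large $n\ge|E|$. We first show that any positive integer backlog can be reached at a frame boundary with positive probability. Let all channels be ON, and let a packet arrive at a link exactly when it is active or below its target. No queue decreases, and a queue below its target grows whenever it is inactive. By (G), every link is tried in the first $|E|$ slots of a frame. Every link is therefore also inactive at least once per frame, and the target is reached.

We may thus start with $V(Q)=N$ arbitrarily large and with $y$ close to a fixed point of $P$. Put
$$\ell_i(Q)=\kappa h_iV(Q)-\phi_i(Q)=\kappa V(Q)\,(h_i-\phi_i(y)).$$
While $y\in P$ and $V(Q)\ge2n$, all queues are at least $n$, so the mean change of $Q$ over a frame is $cnD$. Hence, for some $\delta'>0$, the drift of $V$ is at least $\delta'$. The drift of $\ell_i$ is also at least $\delta'$ whenever $\phi_i(y)\ge h_i-\delta$.

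Fix a small $\theta>0$. For large $N$, Azuma's inequality gives probability at least $1/2$ to the following event: for every $j$, the martingale parts of $V$ and of all $\ell_i$ after $j$ frames are at most $\theta(N+j)$ in absolute value. On this event, up to and including the first exit from the region just described, $V\ge C_1(N+j)$ for a constant $C_1>0$.

For such a $j$, let $s<j$ be the last frame boundary with $\phi_i(y)<h_i-\delta$, or let $s=0$ if there is none. Then $\ell_i\ge C_2(N+s)$ at boundary $s$, for a constant $C_2>0$. At boundary $j$,
$$\ell_i\ge C_2(N+s)+\delta'(j-s)-2\theta(N+j)-O(1)>0,$$
provided that $\theta$ is small and $N$ is large. No exit occurs, and every queue stays above $C_1(N+j)/2$. □

## 5. Throughput loss under primary interference

### 5.1. An open set of lost arrival rates

**Theorem 2.** *For every $\epsilon\in(0,1/3)$ and $c\in(0,1]$, there is a six-node primary-interference network with parallel links and ON/OFF channels of mean $c$ that has the following properties.*

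1. *The offline greedy scheduler is throughput optimal.*
2. *There are a nonempty open set $\mathcal O\subset(2/3+\epsilon)\Lambda$ and an $n_0$ such that $\pi_n$ diverges for every $\lambda\in\mathcal O$ and every $n\ge n_0$.*
3. $2/3\le\liminf_n\gamma_n\le\limsup_n\gamma_n\le2/3+\epsilon$.

The network is a bundled hexagon with one chord. The table also gives a reference load $\rho^0$, which is divided equally within each bundle. The constant $\beta$ is small.

| Bundle | $p$ | $q$ | $f$ | $r$ | $s$ | $g$ | $z$ |
|---|---|---|---|---|---|---|---|
| End nodes | 1,2 | 2,3 | 3,4 | 4,5 | 5,6 | 6,1 | 1,3 |
| Width | $K^2$ | $1$ | $K^4$ | $K^3$ | $1$ | $K^4$ | $K$ |
| Total load | $\frac13-50\beta$ | $\frac13-50\beta$ | $\frac13+2\beta$ | $\frac13$ | $\frac13$ | $\frac13+2\beta$ | $100\beta$ |

The maximal matchings have seven patterns:
$$pfs,\quad qrg,\quad fg,\quad pr,\quad zr,\quad zs,\quad qs.\tag{4}$$
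Let $X=p\cup q\cup z$ and $Y=r\cup s$. Every pattern uses equally many links of $X$ and $Y$.

To prove part 1, consider the simple graph formed by the bundles meeting a set $L$.

- If it has a node of degree one, every maximal matching covers that node's neighbor. The indicator of the links at that neighbor satisfies (a).
- If it is the triangle or the five-cycle, a constant vector satisfies (a).
- Otherwise it contains the hexagon, and $\mathbf 1_Y-\mathbf 1_X$ satisfies (b).

Lemma 1 now gives part 1, and (1) gives $\sigma\ge2/3$. Part 2 is proved in Appendix C. Part 3 follows from part 2 and Theorem 1.

For intuition, suppose that $\rho(Y)$ slightly exceeds $\rho(X)$. While the queues of $X$ are nonempty, $Q(Y)-Q(X)$ has positive drift under every pattern in (4). A stable greedy policy must therefore let queues in $X$ empty. Offline, a fluctuation of a bounded number of packets can push $X$ below $Y$, after which $X$ tends to keep falling. Under $\pi_n$, a fall of $X$ toward the level of $Y$ lengthens the initial $fg$ phase of each frame, and this pushes $X$ back up. The barrier has width proportional to the backlog, so arrival noise need never cross it.

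### 5.2. Simple graphs

Parallel links are unnecessary if the unstable rates may depend on $n$. The ratio $d/(2d-1)$ below, and the idea of cycling through small maximal matchings, come from the analysis of offline greedy scheduling in [6]. There the cycle is forced by specially timed arrivals. Here the exploration bonus forces it.

**Theorem 3.** *Let all capacities equal one, and let ties among untried links favor the longer queue. For every $d\ge2$, there is a simple $d$-regular bipartite graph on which, under primary interference,*
$$\gamma_n\le\frac d{2d-1}+\frac{2d}n\qquad\text{for all }n\ge|E|.$$

**Proof.** Put $k=2d-1$. The nodes are the subsets of $\{1,\dots,k\}$ of size $d-1$ or $d$, joined by inclusion. This graph is $d$-regular and bipartite, so $\mathbf 1/d\in\Lambda$.

Let $M^i$ consist of the edges that add element $i$. It is a matching. It is also maximal, since it covers the lower end of any other edge $S\subset S\cup\{j\}$ when $i\notin S$, and the upper end when $i\in S$.

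Let $\mathcal C$ be the open cone of backlogs such that $\min Q>(1-\delta_n)\max Q$ and every queue of $M^i$ exceeds every queue of $M^j$ for $i<j$. For small $\delta_n>0$, the weights (2) rank links first by fewer activations and then by longer queue. A frame starting in $\mathcal C$ therefore cycles through $M^1,\dots,M^k$. Its shares form a fixed vector $\mu\le(1/k+1/n)\mathbf 1$.

Take $\lambda=\mu+w$, where $w\in\mathcal C$ and $\max w<1/n$. As in the proof of Lemma 4, we can reach a backlog near $Nw$ for arbitrarily large $N$. While the backlog is large and lies in $\mathcal C$, it moves from frame to frame as a random walk with mean step $nw\in\mathcal C$. By the strong law of large numbers, with positive probability it stays there and grows linearly. Finally, $\lambda$ is interior to $d(1/k+2/n)\Lambda$. □

As $d$ grows, the bound tends to the constant $1/2$ of [1]. For $d=2$, the graph is the plain hexagon, on which offline greedy scheduling is throughput optimal. We make no such claim about the offline scheduler for $d\ge3$.

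## 6. Extensions to general interference degree

**Theorem 4.** *For every integer $\chi\ge2$, $\epsilon\in(0,1/3)$ and $c\in(0,1]$, there is a network with interference degree $\chi$ and ON/OFF channels of mean $c$ that has the following properties.*

1. *The offline greedy scheduler is throughput optimal.*
2. *There is a vector $\lambda$ interior to $\big(\frac2{\chi+1}+\epsilon\big)\Lambda$ at which $\pi_n$ diverges for all sufficiently large $n$.*
3. $\frac2{\chi+1}\le\liminf_n\gamma_n\le\limsup_n\gamma_n\le\frac2{\chi+1}+\epsilon$.

Let $k=\chi+1$. We take bundles $a_1,\dots,a_k,b_1,\dots,b_k$, where $a_i$ conflicts with $b_j$ exactly when $i\ne j$. Both $a_i$ and $b_i$ have width $\omega_i=K^{k-i}$. The unbundled graph appears in [7] as an example with local pooling factor $2/k$. The maximal patterns are the $k$ pairs $a_ib_i$ and the two rows $a_1\cdots a_k$ and $b_1\cdots b_k$. The interference degree is $k-1$.

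To check Lemma 1, call a pair *complete* if $L$ meets both of its bundles.

- If two pairs $i,j$ are complete, then $\mathbf 1_{a_i}-\mathbf 1_{b_i}-\mathbf 1_{a_j}+\mathbf 1_{b_j}$ satisfies (b). All maximal sets then have between $2$ and $k$ links.
- If only pair $i$ is complete, then (a) holds with $\mathbf 1_{a_i}+\mathbf 1_{b_j}$ for any other $b_j$ meeting $L$. If there is no such $b_j$, use $\mathbf 1_{a_i}$.
- If no pair is complete, then (a) holds with the indicator of one bundle meeting $L$ from each row that meets $L$.

This proves part 1 and gives $\sigma\ge2/k$. Part 2 is proved in Appendix D, and part 3 again follows from Theorem 1.

Thus the guarantee $\Lambda/\chi$ of [1] cannot be doubled, even on networks where offline greedy scheduling is throughput optimal.

## 7. Conclusion

With long frames, greedy UCB scheduling attains the local pooling factor of a network. Random arrivals can give the offline greedy scheduler much more throughput than this, and we constructed networks in which the learning policy loses almost all of that additional efficiency. The loss persists as the frames grow and can occur on an open set of arrival rates. The examples with fixed arrival rates use large bundles and unquantified frame lengths. Whether the open-set separation occurs on a simple graph under primary interference remains open.

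## Appendix A. Proof of Lemma 1

Fix $\lambda$ interior to $\Lambda$, and let $Z_t=\max_eQ_t(e)$. We prove the following statement by induction on $j$.

**(S$_j$)** There are $R_j\ge1$ and $\epsilon_j>0$ with this property. If $Z_0\ge R_j$ and at most $j$ queues are within $R_j$ of $Z_0$, then $\mathbb E[Z_T-Z_0]\le-\epsilon_jT$ for some $T\in[1,R_j]$ determined by $Q_0$.

Statement (S$_0$) is vacuous. Statement (S$_{|E|}$) gives negative drift over bounded blocks whenever $Z$ is large. The martingale strong law, applied from the last block boundary at which $Z<R_{|E|}$, then gives $Z_t/t\to0$.

Assume (S$_{j-1}$) with constants $R$ and $\epsilon$. Choose a large $T\ge R$, and put $R_j=10T$. We may assume that a set $L$ of exactly $j$ queues is within $R$ of $Z_0$, since otherwise (S$_{j-1}$) applies. All other queues are more than $10T$ below $Z_0$. Queues move by at most one per slot. For the next $2T$ slots, the queues of $L$ are therefore nonempty and longer than all others, so $M_t\cap L\in\mathcal M_L$.

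Call a time *tight* if every queue of $L$ is within $R$ of the maximum. Divide time into blocks, stopping at the first boundary at or after $T$. A block starting at a tight time has a constant length $b$, chosen below. Any other block has the length supplied by (S$_{j-1}$). Let $\tau$ be the last tight boundary.

Write $\mathrm{err}$ for any random variable whose expected absolute value is $O(\sqrt T)$. By Doob's inequality, this includes the maximum of any martingale over the blocks with bounded increments. Thus
$$Z_T\le Z_\tau-\epsilon(T-\tau)+\mathrm{err}.\tag{A.1}$$

*Case 1: there is $u\in\mathbb R^L$ with $u\cdot\mathbf 1=1$ such that $u\cdot Q$ has constant drift $-\epsilon'<0$.* Under (a), we can take $u=\alpha/(\alpha\cdot\mathbf 1)$, because $\alpha\cdot\rho<1$. Under (b), we can take $u=v/(v\cdot\mathbf 1)$ if $v\cdot\mathbf 1$ and $v\cdot\lambda$ have strictly opposite signs.

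Set $b=1$. At tight times, $u\cdot Q=Z+O(1)$. Hence $Z_\tau\le Z_0-\epsilon'\tau+\mathrm{err}$, and (A.1) gives
$$\mathbb E[Z_T-Z_0]\le-\min\{\epsilon,\epsilon'\}T+O(\sqrt T).$$

*Case 2: (b) holds with $v\cdot\mathbf 1\ge0$ and $v\cdot\lambda\ge0$.* After a change of sign, this is the only remaining case. Every link of $L$ lies in some member of $\mathcal M_L$, so the negative part $v^-$ is nonzero. Put
$$\Phi=v\cdot Q-(v\cdot\mathbf 1)Z,\qquad C=R\|v\|_1,\qquad\Psi=(\Phi-C)^+.$$
At tight times, $|\Phi|\le C$ and $\Psi=0$. On a block that does not start at a tight time, $\Phi$ has nonnegative drift. By Jensen's inequality, so does $\Psi$.

Now consider a block that starts at a tight time. With some probability $p_0>0$, throughout the block all channels of $L$ are ON and the arrivals in $L$ occur exactly where $v$ is positive. In each such slot, $\Phi$ grows by at least $\|v^+\|_1-v\cdot\mathbf 1=\|v^-\|_1$. Taking $b\ge(2C+1)/\|v^-\|_1$ makes the drift of $\Psi$ over the block at least $p_0$.

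Since $\Psi_\tau=\Psi_0=0$, the Doob decomposition of $\Psi$ shows that the number of tight blocks is $\mathrm{err}$. Summing the drift of $Z$ over the other blocks gives $\mathbb E[Z_T-Z_0]\le-\epsilon T+O(\sqrt T)$.

There are finitely many sets $L$, so one sufficiently large $T$ proves (S$_j$). □

## Appendix B. Proof of Theorem 1

We adapt the fluid argument of [4,5]. Let $W(e)=\bar c(e)Q(e)$, $Z=\max_eW(e)$ and $\delta=\epsilon\min_e\bar c(e)^2/2$. Consider a frame that starts with $Z\ge n^2$, and let $Z'$ be the maximum after $T=n\lfloor Z/(4n)\rfloor$ further slots. We claim that, for large $n$,
$$\mathbb E[Z'\mid\text{past}]\le Z-\delta T,\tag{B.1}$$
uniformly over histories, tie rules and admissible $\lambda$.

Suppose not, and take counterexamples with $n\to\infty$. Scale time, weights and cumulative activations by the initial $Z$. The interpolated paths are uniformly Lipschitz. Along a subsequence, they converge in distribution on $[0,1/4]$, and $\rho$ converges. The limiting maximum is at least $3/4$. By the martingale law of large numbers,
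$$\dot W(e)=\bar c(e)^2\big(\rho(e)-\mu(e)\big)$$
almost everywhere that $W(e)>0$, where $\mu$ is the limiting activation rate.

Call a slot *$\theta$-inverted* if an active link $e'$ has $U_t(e')\ge U_t(e)$ for a neighbor $e$, although $W(e)-W(e')\ge\theta\max Q$ at the start of the frame. The UCB estimate in the proof of [8, Theorem 1], as used in [1, Appendix A], bounds the expected number of such slots per frame by $|E|+O(|E|^2\theta^{-2}\log n)$. For each $\theta>0$, their fraction therefore vanishes in the limit.

Take a time at which the limiting paths and their maximum are differentiable, and let $L$ be the set of maximizers. Near this time, $L$ is separated from the other links by a positive margin. Frames have vanishing scaled length. Hence (G) gives $M_t\cap L\in\mathcal M_L$ outside the $\theta$-inverted slots, for some $\theta>0$.

It follows that $\mu$ restricted to $L$ lies in $\operatorname{conv}\mathcal M_L$. By the definition of $\sigma$, some $e\in L$ has $\mu(e)\ge\rho(e)+\epsilon$. All maximizers have the same derivative, so $\dot Z\le-2\delta$ almost everywhere. Bounded convergence now contradicts the choice of counterexamples, which proves (B.1).

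Fix a large $n$. We have $T\ge Z/8$ and $Z'/Z\le5/4$. For some $\nu>1$ close to one, (B.1) gives
$$\mathbb E[(Z'/Z)^\nu\mid\text{past}]\le(5/4)^{\nu-1}(1-\delta/8)\le1.$$
Sample the process at these intervals while $Z\ge n^2$, and once per frame otherwise. Each excursion above $n^2$ starts below $n^2+n$, and $Z^\nu$ is a supermartingale during it. Its maximum therefore exceeds $x$ with probability $O(x^{-\nu})$. The $i$th excursion starts no earlier than slot $i$, so the Borel–Cantelli lemma gives $Z_t/t\to0$.

Finally, if $\gamma<\sigma$, then every $\lambda\in\gamma\Lambda$ is admissible with $\epsilon=(\sigma-\gamma)/|E|$. □

## Appendix C. Proof of Theorem 2

It remains to prove part 2. Fix $\beta<\min\{10^{-3},\epsilon/104\}$. We then choose $\eta$ small, $K$ large and $n$ large, in that order. The constants in $O(\eta)$ are absolute.

**The polytope.** Let $V(Q)=(Q(Y)-Q(X))/(|Y|-|X|)$. On $V(y)=0$, the seven bundle averages are determined by six coordinates, defined by
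$$y_q-y_z=KJ_z^{-1/2},\qquad y_{z\cup q}-y_p=K^2J_p^{-1/2},\qquad y_s-y_r=K^3J_r^{-1/2},$$
$$y_f=-K^4J_f^{-1/2},\qquad y_g=-K^4J_g^{-1/2},\qquad y_X=K^4\xi.$$
Define $P$ by requiring $|y(e)-y(e')|<1$ within bundles, together with
$$|J_B-\rho^0(B)|<\begin{cases}\beta,&B=f,g,\\10\beta,&B=p,r,\\20\beta,&B=z,\end{cases}\qquad 0<\xi<\xi^*=(\tfrac13-\beta)^{-1/2}-(\tfrac13+3\beta)^{-1/2}.$$
Each condition confines a linear function of $y$ to an interval, so $P$ is a nonempty bounded polytope.

On $P$, every bundle of $X$ has average $K^4\xi+O(K^2)$. Since $|Y|y_Y=|X|y_X$, every bundle of $Y$ has average $O(K^3)$. Put $H_B=(J_B^{-1/2}+\xi)^{-2}\le J_B$ for $B=f,g$. The thresholds are then as follows.

| Bundle | $z$ | $p$ | $r$ | $f$ | $f$ | $g$ | $g$ |
|---|---|---|---|---|---|---|---|
| Against | $q$ | $z,q$ | $s$ | $r$ | $q,z$ | $s$ | $p,z$ |
| Threshold | $J_z$ | $J_p$ | $J_r$ | $J_f$ | $H_f$ | $J_g$ | $H_g$ |

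Let $H=\min\{H_f,H_g\}$. The difference $J_B-H_B$ increases with $J_B$ and with $\xi$, so it is at most $4\beta$. Consequently,
$$|H-\tfrac13|\le3\beta,\qquad H\ge\tfrac13+\beta\ \text{ at }\xi=0,\qquad H\le\tfrac13-\beta\ \text{ at }\xi=\xi^*.\tag{C.1}$$

We work on the event of Lemma 2 and apply Lemma 3 repeatedly. Let $\tau_t$, $x_t$ and $x'_t$ be the shares of the patterns $fg$, $pfs$ and $qrg$ before slot $t$. Then $m_t(f)=\tau_t+x_t$ and $m_t(g)=\tau_t+x'_t$.

**Step 1: the pattern $fg$ comes first.** In a regular $fg$ slot, $f$ blocks $q$ and $g$ blocks $p$. Hence $m_t(f)\le H_f+\eta$ and $m_t(g)\le H_g+\eta$. This gives $\tau\le H+O(\eta)$, so some regular slot has another pattern.

In the first such slot, $f$ or $g$ is blocked and so has share at least $H-\eta$. All earlier slots were irregular or had pattern $fg$. From that slot onward, therefore,
$$\tau_t=H+O(\eta).\tag{C.2}$$

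**Step 2: the two large patterns are rare.** Call a regular $pfs$ slot *late* if $m_t(f)>J_f+\eta$. In such a slot $f$ blocks nothing, so $p$ blocks $z$ and $s$ blocks $r$. Thus
$$m_t(p)\le J_p+\eta,\qquad m_t(r)\ge J_r-\eta.\tag{C.3}$$
Call a regular $qrg$ slot *late* if $m_t(g)>J_g+\eta$. Then $q$ blocks $p$ and $z$, and $r$ blocks $s$. Thus
$$m_t(p)+m_t(z)\ge J_p+J_z-2\eta,\qquad m_t(r)\le J_r+\eta.\tag{C.4}$$

We claim that every late $pfs$ slot has $m_t(p)\ge J_p-\eta$, and that every late $qrg$ slot has $m_t(r)\ge J_r-\eta$. Until the first violation, each late slot advances a share that lies in a window of length $2\eta$. These slots therefore have total share $O(\eta)$. Using (C.1) and (C.2), at a first violating slot we would have
$$m_t(f)\le J_f+O(\eta),\qquad m_t(g)\le J_g+O(\eta),\qquad x_t,x'_t\le6\beta+O(\eta).\tag{C.5}$$

Suppose that this slot has pattern $pfs$, so that $m_t(p)<J_p-\eta$. No earlier regular slot used $z$, because $z$ would have blocked $p$. Hence
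$$m_t(r)\le m_t(p)+x'_t+O(\eta)\le J_p+6\beta+O(\eta).$$
This contradicts (C.3), since $J_r-J_p>30\beta$.

Suppose instead that it has pattern $qrg$, so that $m_t(r)<J_r-\eta$. No earlier regular slot had pattern $zs$ or $qs$, because $s$ would have blocked $r$. Hence $m_t(s)\le x_t+O(\eta)$. Since $X$ and $Y$ are always active together,
$$m_t(p)+m_t(z)\le m_t(r)+m_t(s)\le J_r+6\beta+O(\eta).$$
This contradicts (C.4), since $J_p+J_z-J_r>10\beta$.

The claim follows, and so (C.5) also holds at the end of the frame.

**Step 3: the final shares.** In regular slots, $p$ blocks $z$ in pattern $pr$, and $r$ blocks $s$ in patterns $pr$ and $zr$. Also, $z$ blocks $q$ whenever $z$ is active. Up to $O(\eta)$, this gives
$$m(p)\le J_p+6\beta,\qquad m(r)\le J_r+6\beta,\qquad m(z)\le J_z.$$
The pattern $qs$ therefore has share
$$1-\tau-m(p)-m(z)-x'\ge\tfrac13-95\beta-O(\eta)>\tfrac15.$$
Some $qs$ slot is thus regular. In it, $q$ blocks $p$ and $z$, while $s$ blocks $r$ and $g$. Hence $m(B)\ge J_B-\eta$ for $B=p,z,r,g$.

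The pattern $pr$ now has share $m(p)-x>1/5$. In a regular $pr$ slot, $r$ blocks $f$, so $m(f)\ge J_f-\eta$. We have shown that, up to $O(\eta)$,
$$\tau=H,\qquad m(B)=J_B\ \ (B=f,g,z),\qquad 0\le m(B)-J_B\le6\beta\ \ (B=p,r).\tag{C.6}$$
The exceptional event has probability $o(1)$, so the expected shares also satisfy (C.6).

**Step 4: every face is inward.** First take $\rho=\rho^0$. Then $V(D)=0$ exactly, and $D(X)=D(Y)=H-\frac13+O(\eta)$. We check the faces in turn, suppressing errors of $O(\eta)$.

- *Faces of $J_f$ and $J_g$.* The bundle's deficit is $-\beta$ at its upper face and $\beta$ at its lower face. Its coordinate $J_B$ increases with $y_B$.
- *Faces of $\xi$.* By (C.1), $D(X)\ge\beta$ at $\xi=0$ and $D(X)\le-\beta$ at $\xi=\xi^*$.
- *Faces of $J_p$.* At the upper face, $D(p)\le-10\beta$ and $D(z\cup q)\ge7\beta$. At the lower face, $D(p)\ge4\beta$ and $D(z\cup q)\le-\beta$. In both cases, $y_{z\cup q}-y_p$ is pushed inward.
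- *Faces of $J_r$.* The same bounds hold with $r$ and $s$ in place of $p$ and $z\cup q$.
- *Faces of $J_z$.* Here $D(z)=-20\beta$ at the upper face and $20\beta$ at the lower face. Also, $|D(z\cup q)|\le|D(X)|+|D(p)|\le19\beta$. Thus $D(q)$ has the opposite sign to $D(z)$ and magnitude at least $\beta$.
- *Faces within a bundle.* Every bundle ends with share above $2\eta$, and its links have equal loads. Part 3 of Lemma 2 gives $D(e)-D(e')\le-\zeta/2$ whenever $y(e)-y(e')\ge1/2$.

All these margins are independent of $n$. They persist near the faces and, since $\mu$ does not depend on $\rho$, for all $\rho$ in a fixed neighborhood of $\rho^0$.

Within this neighborhood, choose a small open ball whose closure satisfies $\rho(Y)>\rho(X)$. Since $\mu(X)=\mu(Y)$, we have $V(D)=V(\rho)$, which is bounded below by a positive constant on the ball. Lemma 4 applies with a single $n_0$.

Finally, $\rho^0$ can be served by giving time $\frac13+2\beta$ to each of $pfs$ and $qrg$, and time $100\beta$ to $z$. The total is $\frac23+104\beta<\frac23+\epsilon$. A ball close enough to $\rho^0$, multiplied by $c$, is the required set $\mathcal O$. □

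## Appendix D. Proof of Theorem 4

It remains to prove part 2. Give $a_1$ and $b_1$ total load $1/k+\beta$ each, and give every other bundle total load $1/k$. Divide the loads equally within bundles. The two rows serve these loads in time $2/k+2\beta$.

We choose $\beta<\min\{\epsilon/2,\,2^{-k}/(4k)\}$, and then $\xi^*$ small, $\eta$ small, $K$ large and $n$ large, in that order. Implied constants depend only on $k$.

**The polytope.** Let $V(Q)=Q_E$. Write $y_i$ for the average of $y$ over $a_i\cup b_i$, and $y_{>i}$ for its average over all later pairs. Define coordinates by
$$y_{>i}-y_i=\omega_iJ_i^{-1/2}\quad(i<k),\qquad y_{a_k}-y_{b_k}=2K\xi.$$
Define $P$ by requiring $|y(e)-y(e')|<1$ within bundles, $|\xi|<\xi^*$ and, for $i<k$,
$$|J_i-1/k|<2^i\beta,\qquad|y(a_i)-y(b_i)-y(a_k)+y(b_k)|<1.\tag{D.1}$$
The last condition gives $y_{a_i}-y_{b_i}=O(1/K)$ for $i<k$.

Each bundle $B$ of a pair $i<k$ therefore has one threshold $\theta(B)$ against all conflicting bundles of later pairs. For $i\le k-2$, we have $\theta(a_i)=\theta(b_i)=J_i$. For the remaining pair,
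$$\theta(a_{k-1})=(J_{k-1}^{-1/2}-\xi)^{-2},\qquad\theta(b_{k-1})=(J_{k-1}^{-1/2}+\xi)^{-2}.$$
By symmetry, assume $\xi\ge0$. Put $\Delta=\theta(a_{k-1})-\theta(b_{k-1})=\Theta(\xi)$.

Let $x_t$ and $x'_t$ be the shares of the $a$-row and the $b$-row before slot $t$. For every $i$,
$$m_t(a_i)-m_t(b_i)=x_t-x'_t.\tag{D.2}$$
We again work on the event of Lemma 2.

**Step 1: the rows are rare.** Consider a regular $a$-row slot. Let $j<k$ be the least index with $m_t(b_j)<\theta(b_j)-\eta$, or let $j=k$ if there is none. Some $a_l$ with $l\ne j$ blocks $b_j$, and Lemma 3 excludes $l>j$. Hence the slot has a *witness* $l<k$ with
$$m_t(a_l)\le\theta(a_l)+\eta,\qquad m_t(b_i)\ge\theta(b_i)-\eta\quad\text{for all }i\le l.\tag{D.3}$$
A regular $b$-row slot has a witness with $a$ and $b$ exchanged.

Since $\theta(a_l)\ge\theta(b_l)$, (D.2) gives $x'_t-x_t\le2\eta$ in every regular $b$-row slot. Thus $x'_t-x_t\le O(\eta)$ at all times. An $a$-row slot with witness $l$ consequently satisfies
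$$\theta(b_l)-O(\eta)\le m_t(a_l)\le\theta(a_l)+\eta.$$
Each such slot advances $m_t(a_l)$. Those with $l\le k-2$ therefore have share $O(\eta)$, and those with $l=k-1$ have share at most $\Delta+O(\eta)$.

Next, a $b$-row slot with witness $l$ has $m_t(b_l)\ge\theta(b_l)-O(\eta)$. If an $a$-row slot with witness $k-1$ has already occurred, this follows from (D.3). Otherwise $x_t=O(\eta)$, and it follows from (D.2) and $m_t(a_l)\ge\theta(a_l)-\eta$. The same slot has $m_t(b_l)\le\theta(b_l)+\eta$, so it advances a share in a window of length $O(\eta)$. We conclude that
$$x\le\Delta+O(\eta),\qquad x'=O(\eta).$$

**Step 2: the final shares.** In a regular slot with pattern $a_ib_i$ and $i<k$, the bundle $b_i$ blocks $a_k$. Hence $m(b_i)\le\theta(b_i)+O(\eta)$. The pattern $a_kb_k$ then has share at least $1/k-2^k\beta-O(\xi^*)\ge1/(2k)$, so it occurs in a regular slot.

In that slot, every other bundle $B$ is blocked by $a_k$ or $b_k$, so $m(B)\ge\theta(B)-\eta$. Together with (D.2), this gives
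$$x-x'=\Delta+O(\eta),\qquad m(a_i),\,m(b_i)=J_i+O(\xi^*)\quad(i<k).$$
The shares of all bundles sum to $2+(k-2)(x+x')=2+O(\xi^*)$. These estimates also hold in expectation.

**Step 3: the drift conditions.** We have $D(E)=2\beta+O(\xi^*)\ge\beta$, so $V(D)\ge\beta/|E|$. The faces are as follows.

- The faces of the last condition in (D.1) are neutral, because (D.2) holds on every sample path.
- The faces within bundles are inward by part 3 of Lemma 2.
- Near $\xi=\xi^*$, we have $D(a_k)-D(b_k)=-\Delta+O(\eta)\le-\Delta/2$. This face is inward, and the opposite face is symmetric.

It remains to check the faces of $J_i$. The total deficit of the pairs after $i$ is
$$2\sum_{j\le i}(J_j-1/k)+O(\xi^*).$$
Near the upper face, this is at least $3\beta$, because $2^i-\sum_{j=1}^{i-1}2^j=2$. These pairs contain at most $4\omega_i^2/K^2$ links, so their average deficit is at least $3\beta K^2/(4\omega_i^2)$. The average deficit of pair $i$ is at most $1/\omega_i^2$ in absolute value.

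For large $K$, the difference $y_{>i}-y_i$ is therefore pushed up, which lowers $J_i$. At the lower face, the signs are reversed. Both faces are inward, and Lemma 4 completes the proof. □
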